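\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}_{\ell_1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Using diagonal scaling to bound the $\ell_1$-relaxation of sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (SPCA) maximizes a positive semidefinite quadratic form over unit vectors with at most $k$ nonzero entries. Dey, Mazumder and Wang proved that its $\ell_1$-relaxation overestimates the optimal value by a factor of at most $(1+\sqrt{k/(k+1)})^2$. In this paper, we give a self-contained proof of their theorem in a few lines. Dividing each $|x_i|$ by $\sqrt{x_i^2+1/k}$ turns a feasible solution $x$ of the relaxation into a fractional solution of a cardinality constraint, and moving to a vertex completes the argument. The proof gives the smaller factor $2$, which also follows from a norm inequality of Argyriou, Foygel and Srebro, but it needs no sorting, thresholding, duality or sampling. A second choice of scaling shows that the exact worst-case factor, over all dimensions, is $2\sqrt{k}/(\sqrt{k}+1)$ for every $k$.
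\end{abstract}

\section{Introduction}

Principal component analysis summarizes a data set by the direction along which it varies most. Let $Y\in\R^{m\times n}$ hold $m$ observations of $n$ centered features, and let $A\triangleq\frac1m Y^\top Y$. The variance along a unit vector $x$ is then $x^\top Ax$. A direction is easier to interpret when it involves few features, so in sparse principal component analysis one fixes a positive integer $k$ and solves
\begin{equation}
\lambda^k(A)\triangleq\max_{\|x\|_2=1,\ \|x\|_0\le k}x^\top Ax, \tag{SPCA}\label{eq:spca}
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. This problem is NP-hard \cite{magdon}. A common alternative, going back to \cite{jolliffe}, constrains the $\ell_1$-norm instead:
\begin{equation}
\OPT\triangleq\max_{\|x\|_2\le1,\ \|x\|_1\le\sqrt k}x^\top Ax. \tag{$\ell_1$-relax}\label{eq:relax}
\end{equation}
Dey, Mazumder and Wang use \eqref{eq:relax} to compute dual bounds for \eqref{eq:spca}. Their main theorem \cite[Theorem 1]{dmw} states that
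\begin{equation}\label{eq:dmw}
\lambda^k(A)\le\OPT\le\rho^2\lambda^k(A)\qquad\text{with}\qquad\rho\le1+\sqrt{\frac{k}{k+1}}.
\end{equation}

Since the objective is convex, a bound of this type follows from an inclusion $T_k\subseteq\rho\cdot\conv(S_k)$, where
\[
S_k\triangleq\{x:\|x\|_2\le1,\ \|x\|_0\le k\},\qquad
T_k\triangleq\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt k\}.
\]
Sorting the entries of $x$ and cutting them into blocks of size $k$ gives $\rho=2$ \cite{plan}. The proof in \cite{dmw} refines this decomposition, using an exchange argument and a case analysis on the norms of the first block. An earlier constant-factor bound was obtained by randomized rounding \cite{dmmw}.

The shortest published route to \eqref{eq:dmw} that we know of comes from sparse regression. Argyriou, Foygel and Srebro \cite[Proposition 3.1]{afs} compare the $k$-support norm with the elastic net norm, and their result amounts to the inclusion with $\rho=\sqrt2$. They pass to the dual norms, identify one as the length of the $k$ largest entries and the other as an infimal convolution, soft-threshold a sorted vector at its $(k+1)$-st entry, and combine the two resulting terms by the Cauchy--Schwarz inequality. Another route is Maurey's empirical method, which is used in \cite[Lemma 5.1]{oliveira} and \cite[Lemma 2.7]{lm} to extend lower bounds on quadratic forms beyond sparse vectors. It averages $k$ independent $1$-sparse random vectors with mean $x$. The second moment computed in \cite{lm}, together with Jensen's inequality, yields \eqref{eq:dmw} with $\rho^2=2-1/k$.

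Our aim is a proof that needs neither dual norms nor moment computations. It rests on the integrality of the polytope defined by one cardinality constraint. This fact is standard, and it was applied to sparse recovery by Rudelson and Vershynin \cite[Lemma 4.3]{rv} and by Cai and Zhang \cite{cz}. In both papers all coordinates share one upper bound, so the large entries of a vector must first be split off and handled separately. The same polytope also appears in the variational formula of McDonald, Pontil and Stamos \cite{mps} for the $k$-support norm. Our observation is that if coordinate $i$ is given its own bound $\sqrt{x_i^2+1/k}$, then integrality applies to the whole vector at once, and every vertex has squared length at most $2$.

\section{Main results}

Throughout, $A\in\R^{n\times n}$ is symmetric and positive semidefinite, and $k$ is a positive integer. We write $[n]$ for $\{1,\dots,n\}$, $e_i$ for the $i$-th standard basis vector, and $\diag(d)$ for the diagonal matrix with diagonal $d$. For $I\subseteq[n]$, the vector $d_I$ agrees with $d$ on $I$ and is zero elsewhere. Note that $\lambda^k(A)\ge0$, and that by homogeneity
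\begin{equation}\label{eq:hom}
z^\top Az\le\lambda^k(A)\,\|z\|_2^2\qquad\text{whenever }\|z\|_0\le k.
\end{equation}

Section~\ref{sec:quality} states the bound that implies \eqref{eq:dmw}, and Section~\ref{sec:exact} identifies the best possible constant.

\subsection{Quality of the $\ell_1$-relaxation}\label{sec:quality}

\begin{theorem}\label{thm:main}
The optimal values of \eqref{eq:spca} and \eqref{eq:relax} satisfy
\[
\lambda^k(A)\le\OPT\le2\,\lambda^k(A).
\]
\end{theorem}

Since $\sqrt2<1+\sqrt{1/2}\le1+\sqrt{k/(k+1)}$, Theorem~\ref{thm:main} gives \eqref{eq:dmw} for all $n$, $k$ and $A$. As explained above, the factor $2$ already follows from \cite{afs}; our contribution is the proof in Section~\ref{sec:proof}. That proof uses the convexity of the objective once, as the earlier arguments do. Its other ingredients are the description of the vertices of the polytope and the fact that $\sqrt{a^2+b^2}\ge\max\{|a|,|b|\}$.

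\subsection{From the factor $2$ to the exact worst-case ratio}\label{sec:exact}

Whether the constant in \eqref{eq:dmw} is tight is left open in \cite{dmw}. An example in \cite[Section 3]{afs} shows that $\sqrt2$ is the right value of $\rho$ in the limit $k\to\infty$. Changing the scaling in our proof gives the right value for each fixed $k$, which we have not seen in the literature.

\begin{proposition}\label{prop:sharp}
Let $c_k\triangleq2\sqrt k/(\sqrt k+1)$. Then $\OPT\le c_k\lambda^k(A)$. Moreover, for every $n>k$ there is a positive semidefinite matrix $A\in\R^{n\times n}$ of rank one with
\[
\frac{\OPT}{\lambda^k(A)}\ge c_k\left(1+\frac{(\sqrt k-1)^2}{n-1}\right)^{-1}.
\]
Hence $c_k$ is the smallest factor that is valid in all dimensions.
\end{proposition}

For $k=10$ and $k=20$, the main values tested in \cite{dmw}, $c_k$ is about $1.52$ and $1.63$, while \eqref{eq:dmw} gives about $3.82$ and $3.90$. We prove Proposition~\ref{prop:sharp} in Appendix~\ref{app:sharp}. It is not needed for Theorem~\ref{thm:main}.

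\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Define
\[
P_k\triangleq\Big\{q\in[0,1]^n:\ \sum_{i=1}^nq_i\le k\Big\}.
\]
For completeness, we include a proof of the following textbook fact.

\begin{lemma}\label{lem:vertex}
Every vertex of $P_k$ is the indicator vector of a set $I\subseteq[n]$ with $|I|\le k$.
\end{lemma}

\begin{proof}
If $q\in P_k$ has two fractional entries $q_i$ and $q_j$, then $q\pm\epsilon(e_i-e_j)\in P_k$ for small $\epsilon>0$. If $q_i$ is its only fractional entry, then the sum of the entries is not an integer, so it is below $k$ and $q\pm\epsilon e_i\in P_k$. In neither case is $q$ a vertex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A unit vector with at most $k$ nonzero entries has $\ell_1$-norm at most $\sqrt k$, so $\lambda^k(A)\le\OPT$.

For the upper bound, fix $x\in T_k$ and set
\[
d_i\triangleq\pm\sqrt{x_i^2+\frac1k},\qquad p_i\triangleq\frac{x_i}{d_i},\qquad D\triangleq\diag(d),
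\]
with the signs chosen so that $p_i\ge0$. Then $p_i\le1$ and $p_i\le\sqrt k\,|x_i|$, so $p\in P_k$. The convex function $q\mapsto(Dq)^\top A(Dq)$ equals $x^\top Ax$ at $p$, and it attains its maximum over $P_k$ at a vertex. By Lemma~\ref{lem:vertex} and \eqref{eq:hom}, there is therefore a set $I$ with $|I|\le k$ such that
\[
x^\top Ax\ \le\ d_I^\top A\,d_I\ \le\ \lambda^k(A)\sum_{i\in I}\Big(x_i^2+\frac1k\Big)\ \le\ 2\,\lambda^k(A).\qedhere
\]
\end{proof}

The proof in \cite{dmw} has two by-products, an inclusion of convex sets and a way to round solutions of the relaxation. Both are also available here.

\begin{remark}
Writing $p$ as a convex combination of vertices of $P_k$ expresses $x=Dp$ as a convex combination of vectors $d_I\in\sqrt2\,S_k$. Thus $T_k\subseteq\sqrt2\cdot\conv(S_k)$.
\end{remark}

\begin{remark}
Suppose that $x\in T_k$ and $x^\top Ax>0$. Let $I$ index the $k$ largest positive entries of $DAx$, or all positive entries if there are fewer than $k$. Its indicator vector maximizes the linear function $q\mapsto x^\top ADq$ over $P_k$, so $x^\top Ad_I\ge x^\top Ax$. Expanding $(d_I-x)^\top A(d_I-x)\ge0$ then gives $d_I^\top Ad_I\ge x^\top Ax$. Hence $d_I/\|d_I\|_2$ is feasible for \eqref{eq:spca} and has value at least $\frac12x^\top Ax$.
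\end{remark}

\appendix

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

The proof of Theorem~\ref{thm:main} bounds every vertex by the same constant. Here we average over the vertices instead. The resulting inequality \eqref{eq:avg} is a form of one direction of the variational formula in \cite{mps}, and we derive it directly. The example for the lower bound follows the pattern of the one in \cite[Section 3]{afs}, one large entry and many small ones, with the entries adjusted to fixed $k$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Write $s\triangleq\sqrt k$, so that $c_k=2s/(1+s)$.

\smallskip
\noindent\textbf{Upper bound.} The objective is convex and $T_k$ is compact and convex, so some extreme point $x$ of $T_k$ is optimal for \eqref{eq:relax}. We claim that $\|x\|_2=1$. Otherwise $T_k$ coincides near $x$ with the $\ell_1$-ball of radius $s$, so $x$ is an extreme point of that ball. Then $x=\pm se_i$ for some $i$, which contradicts $\|x\|_2<1$.

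Let $t_i\triangleq|x_i|\in[0,1]$, and set
\[
d_i\triangleq\pm\frac{1+st_i}{1+s},\qquad p_i\triangleq\frac{x_i}{d_i}=\frac{(1+s)t_i}{1+st_i},\qquad D\triangleq\diag(d),
\]
again with the signs chosen so that $p_i\ge0$. Since $t_i\le1$, we have $p_i\le1$. Moreover,
\[
(1+st_i)(1+s-st_i)=1+s+s^2t_i(1-t_i)\ge1+s,
\]
which gives $p_i\le t_i(1+s-st_i)$. Summing over $i$, we obtain
\[
\sum_{i=1}^np_i\le(1+s)\|x\|_1-s\|x\|_2^2\le(1+s)s-s=k.
\]
Thus $p\in P_k$. The convex function
\[
q\longmapsto(Dq)^\top A(Dq)-\lambda^k(A)\sum_{i=1}^nd_i^2q_i
\]
is nonpositive at every vertex of $P_k$, by Lemma~\ref{lem:vertex} and \eqref{eq:hom}. It is therefore nonpositive at $p$, that is,
\begin{equation}\label{eq:avg}
x^\top Ax\le\lambda^k(A)\sum_{i=1}^nd_i^2p_i.
\end{equation}
The upper bound follows because
\[
\sum_{i=1}^nd_i^2p_i=\sum_{i=1}^n\frac{t_i(1+st_i)}{1+s}=\frac{\|x\|_1+s\|x\|_2^2}{1+s}\le c_k.
\]

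\smallskip
\noindent\textbf{Lower bound.} For $n>k$, define $v,y\in\R^n$ and $A$ by
\[
v\triangleq\Big(1,\frac1{s+1},\dots,\frac1{s+1}\Big)^\top,\qquad
y\triangleq\Big(1,\frac{s-1}{n-1},\dots,\frac{s-1}{n-1}\Big)^\top,\qquad A\triangleq vv^\top.
\]
By the Cauchy--Schwarz inequality, $\lambda^k(A)$ is the sum of the $k$ largest squared entries of $v$. Hence
\[
\lambda^k(A)=1+\frac{s^2-1}{(s+1)^2}=c_k,\qquad\text{and also}\qquad v^\top y=1+\frac{s-1}{s+1}=c_k.
\]
We have $\|y\|_1=s$ and $\|y\|_2^2=1+(s-1)^2/(n-1)\ge1$, so $y/\|y\|_2\in T_k$. Therefore
\[
\frac{\OPT}{\lambda^k(A)}\ge\frac{(v^\top y)^2}{c_k\|y\|_2^2}=c_k\left(1+\frac{(s-1)^2}{n-1}\right)^{-1},
\]
and the right-hand side tends to $c_k$ as $n\to\infty$.
\end{proof}

\end{document}
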